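# On Training Residual Architectures of Constant Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that depth alone provides enough overparameterization to train a ResNet. Fix any width $n\ge2$ and any finite data set with distinct inputs. Each residual branch may consist of a single neuron. If the network is deep enough, then with high probability gradient flow on all layers, started from standard Gaussian weights, converges to zero training loss, exponentially fast in time. The objective is the squared loss plus a barrier, which is identically zero unless the last layer comes within a prescribed, arbitrarily small tolerance of degenerating. Nothing is assumed about the labels, the input dimension or the initial loss, and the output is not rescaled. The result holds for ReLU and for smooth activations, and for the latter the rate is independent of depth. Width two is optimal for these rates. Without the barrier, we show that degeneration of the last layer is the only way for training to fail, and we prove unconditional convergence for a variant whose blocks also receive the input.

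## 1 Introduction

Most convergence guarantees for neural networks rely on width. The neural tangent kernel (NTK) of a network $f(x;w)$ is

$$\mathcal G(x,x';w)=\nabla_wf(x;w)\cdot\nabla_wf(x';w).\tag{1}$$

In a sufficiently wide network, this kernel is nearly deterministic and nearly constant in time, so training reduces to kernel regression [14]. Depth works against this approximation in vanilla ReLU networks, where the normalized second moment of $\mathcal G(x,x;w)$ is exponential in the ratio of the depth $L$ to the width $n$ [13].

Littwin, Galanti and Wolf [18] showed that skip connections change the picture. In properly scaled ResNets and in DenseNets, this moment stays bounded as $L\to\infty$ at constant width. In their experiments, regression with the random kernel of a narrow residual network even improves with depth. These findings concern initialization, and they raise the question of whether a residual network of constant width can be trained on arbitrary data by making it deep.

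The kernel approximation cannot answer this question. At constant width, fitting large labels requires a large change in the features or the readout, whatever the depth. The known guarantees for nonlinear ResNets on general data use layers that grow with the number $N$ of samples, and they need the initial loss to be small relative to the kernel [1, 3, 8, 11, 21]. Convergence from a large initial loss is stated as an open problem in [3].

This paper makes three contributions.

1. Thm. 1 shows that the tangent kernel of a deep ResNet stays uniformly positive definite throughout training, provided that the last layer does not degenerate. The initial loss is arbitrary, and the earlier layers may move freely.
2. Thm. 2 deduces global convergence on every data set, at every fixed width $n\ge2$, when a barrier prevents such degeneration. Thm. 4 shows that width one does not suffice.
3. Thm. 3 treats the squared loss alone. It identifies the only possible failure for ResNets, and gives unconditional convergence when the input is connected to every block.

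To our knowledge, Thm. 2 is the first convergence guarantee for nonlinear ResNets from the standard initialization in which all widths are independent of both the sample size and the input dimension. It has two main limitations. We do not remove the barrier for the ordinary ResNet, and our proof requires a depth that is at least exponential in the size of the labels.

## 2 Preliminaries And Notations

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm. The data consist of distinct inputs $x_1,\dots,x_N\in\mathbb R^{n_0}$ and arbitrary labels $Y_1,\dots,Y_N\in\mathbb R$. The data, the width $n$, the branch width $h\ge1$, the scale $\alpha>0$ and the activation $\phi$ are fixed. Constants may depend on all of these, but never on $L$.

**Residual networks.** Let $\varepsilon=\sqrt{2\alpha/(hL)}$ and $\bar y=(y/\sqrt n,\,1)$. The network is

$$y^0=\frac{W^0x}{\sqrt{n_0}},\qquad y^l=y^{l-1}+\varepsilon V^l\phi(U^l\bar y^{l-1}),\qquad f(x;w)=\frac{a\cdot y^L}{\sqrt n},\tag{2}$$

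where $U^l\in\mathbb R^{h\times(n+1)}$ and $V^l\in\mathbb R^{n\times h}$. This is the ResNet of [18] with branches of depth two, coefficients $\alpha_l=\alpha/L$, and a bias in each branch. Without biases, a ReLU network is positively homogeneous and cannot fit arbitrary data.

The vector $w$ collects $W^0$, $a$ and the blocks $w^l=(U^l,V^l)$. All of them are trained. The initial value $w_0$ has i.i.d. standard normal entries.

**Input-fed networks** borrow one connection from DenseNets: every block also receives the input. They are defined by Eq. 2 with $\bar y=(y/\sqrt n,\,x,\,1)$ and correspondingly larger $U^l$.

**Activations.** The function $\phi$ is either ReLU or *smooth*. By smooth we mean that $\phi$ is $C^\infty$ and not affine, and that each derivative of order at least one is bounded. Examples are tanh, softplus and GELU. We set

$$\kappa_L=1\quad\text{for smooth }\phi,\qquad\qquad\kappa_L=L^{-2/5}\quad\text{for ReLU}.$$

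**States.** Write $y_i^l=y^l(x_i)$, and call $y_i=y_i^L$ the *features*. The *state* of the network is its last layer,

$$p(w)=(a,y_1,\dots,y_N).$$

A state is *separated* if $\bar y_1,\dots,\bar y_N$ are distinct. In an input-fed network every state is separated. An *objective* is a continuous function $\Phi$ from states to $[0,\infty]$ that is $C^1$ where it is finite. The basic example is the squared loss

$$\mathcal L(p)=\sum_{i=1}^N\big(a\cdot y_i/\sqrt n-Y_i\big)^2.$$

**Training.** Consider the Jacobians of $w\mapsto p(w)$ computed by backpropagation. For ReLU, each occurrence of $\phi'(0)$ may take any value in $[0,1]$. Let $\mathcal J(w)$ be the convex hull of these matrices. A *gradient flow* of $\Phi$ is a locally absolutely continuous curve with $w(0)=w_0$ and

$$\dot w=-J^\top\nabla\Phi(p(w))\quad\text{for some }J\in\mathcal J(w),\quad\text{at almost every time.}\tag{3}$$

For smooth $\phi$ this is the usual gradient flow. For ReLU it is the standard model of training by automatic differentiation [4]. *Gradient descent* is the Euler scheme for Eq. 3 with step size $\eta$. Lem. 1 recalls that gradient flows exist for all time.

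The matrix $JJ^\top$ is the tangent kernel of the state. By the chain rule, $JJ^\top\succeq cI$ implies that the NTK matrix on the data is at least $(c|a|^2/n)I$.

## 3 Persistence of the Tangent Kernel

Our first result transfers a Polyak–Łojasiewicz inequality from the state, viewed as a free variable, to the weights.

**Theorem 1.** *Consider a ResNet or an input-fed network. Let $P$ be a compact set of separated states on which an objective $\Phi$ is finite and satisfies $|\nabla\Phi|^2\ge\mu\Phi$, where $\mu>0$. For every $\gamma>0$ there are $c>0$ and $L_0$ such that, for $L\ge L_0$, the following holds with probability at least $1-\gamma$.*

*If the state of a gradient flow of $\Phi$ lies in $P$ during $[0,T]$, then*

$$JJ^\top\succeq c\,\kappa_LI\qquad\text{for all }t\le T\text{ and }J\in\mathcal J(w(t)).$$

*Consequently, $F(t)=\Phi(p(w(t)))$ satisfies, for $t\le T$,*

$$F(t)\le F(0)e^{-c\mu\kappa_Lt},\qquad\int_0^t|\dot w|\le2\sqrt{\frac{F(0)}{c\mu\kappa_L}}.\tag{4}$$

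The constants do not depend on $T$, and $F(0)$ need not be small.

The mechanism is as follows. While the last $K$ blocks compose to a map close to the identity, they act as a single layer of $Kh$ random neurons. They then contribute a multiple of $K/L$ to every eigenvalue of the kernel. Training may eventually destroy this structure, but only after the accumulated gradient $\int|\nabla\Phi|\,dt$ has reached order $L/K$. At that point we pass to the last $K/2$ blocks, which give half the kernel and tolerate twice the accumulated gradient. Each halving therefore lowers $\sqrt\Phi$ by at least the same fixed amount, so only a bounded number of halvings can occur.

It remains to keep the state in a compact set without creating spurious critical points. Let $y_i^\perp$ be the component of $y_i$ orthogonal to $a$, and let $\beta(s)=\max(s-1,0)^2$.

**Definition 1 (Barrier).** For a tolerance $0<\rho\le1/(2N)$, let

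$$\Omega_\rho(p)=\sum_{i<j}\beta\Big(\frac{\rho}{|y_i^\perp-y_j^\perp|}\Big)+\sum_i\beta\big(\rho|y_i^\perp|\big)+\beta\big(\rho|a|\big)+\beta\Big(\frac\rho{|a|}\Big).\tag{5}$$

We set $\Omega_\rho=\infty$ if $a=0$ or if two of the $y_i^\perp$ coincide.

The barrier uses neither the labels nor the initial weights. It is exactly zero unless one of the denominators falls below $\rho$, or one of the norms $|a|$, $|y_i^\perp|$ exceeds $1/\rho$. The set on which it is infinite has codimension at least $n-1$, so for $n\ge3$ this set does not disconnect the space of states.

**Theorem 2.** *Consider a ResNet with $n\ge2$ and $h\ge1$, and let $\Phi=\mathcal L+\Omega_\rho$. For every data set, every tolerance $\rho$ and every $\gamma>0$, there are $M,c>0$ and $L_0$ such that, for $L\ge L_0$, the following holds with probability at least $1-\gamma$.*

1. *Every gradient flow of $\Phi$ satisfies*
$$\sum_{i=1}^N\big(f(x_i;w(t))-Y_i\big)^2\le Me^{-c\kappa_Lt}\qquad\text{for all }t\ge0.$$
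*It converges to weights that fit all labels exactly and at which the barrier vanishes.*
2. *Let $0<\zeta<M$ and $T=\log(2M/\zeta)/(c\kappa_L)$. For every sufficiently small $\eta$, gradient descent has loss at most $\zeta$ after $\lceil T/\eta\rceil$ steps.*

For example, a sufficiently deep network of width three, with one neuron and seven parameters per block, learns to fit any given data set in any dimension. The threshold on $\eta$ may depend on $L$, $w_0$ and $\zeta$.

At the limit we have $|a||y_i|\ge\sqrt n|Y_i|$, whereas this product is of order one at initialization. The theorem therefore covers trajectories along which the readout or the features grow by an arbitrarily large factor.

We next consider training with no barrier.

**Theorem 3.** *For every $\gamma,\rho\in(0,1)$ there are $c>0$ and $L_0$ such that, for $L\ge L_0$, each of the following holds with probability at least $1-\gamma$.*

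1. *In a ResNet, every gradient flow of $\mathcal L$ either converges to a global minimizer, with loss at most $e^{-c\kappa_Lt}$ times its initial value, or its state leaves the set*
$$P_\rho=\big\{\rho\le|a|\le1/\rho,\quad|y_i|\le1/\rho\text{ for all }i,\quad|y_i-y_j|\ge\rho\text{ for }i\ne j\big\}.$$
2. *Consider an input-fed network of any width $n\ge1$, with output $y^L$ and arbitrary labels $Y_i\in\mathbb R^n$. Every gradient flow of $\sum_i|y_i-Y_i|^2$ converges to a global minimizer, with loss at most $e^{-c\kappa_Lt}$ times its initial value.*

Finally, the width in Thm. 2 cannot be lowered, whichever barrier is used.

**Theorem 4.** *Consider a ResNet with $n=n_0=1$, inputs $1,2,3$ and labels $0,1,0$. Let $\Phi$ be any objective whose value at initialization is bounded in probability as $L\to\infty$. With probability tending to one, every gradient flow of $\Phi$ has $\mathcal L\ge1/2$ for all $t\le\sqrt L/\log L$.*

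At time $\sqrt L/\log L$, the bound in Thm. 2 tends to zero for both kinds of activation.

**Remark 1.** The skip connections are essential. In a vanilla ReLU network of fixed width, each hidden layer has only negative weights and biases with a fixed positive probability. Beyond the first layer, such a layer outputs zero and receives no gradient. With probability tending to one as $L\to\infty$, the network is therefore constant in $x$ throughout training [19].

**Remark 2.** The factor $L^{-2/5}$ for ReLU comes from our control of the changes in activation patterns, and we do not claim that it is sharp. If the matrices $V^l$ are initialized at zero, as in [24], then Thms. 1–3 hold for ReLU with $\kappa_L=1$. This is shown at the end of the proof of Lem. 3.

## 4 Related Work

The kernel regime gives global convergence for ResNets whose width is polynomial in $N$ [1, 11]. Marion et al. [21] reduce the branch width to a multiple of $N$, for sufficiently small labels. Cont et al. [8] treat a width that is independent of depth, for nearly orthogonal inputs whose number is less than the dimension. Barboni et al. [3] prove a Polyak–Łojasiewicz inequality for infinitely deep networks with linearly parameterized branches. Its constant decays at least exponentially with the distance travelled, so it yields local convergence. They obtain global convergence by a high-dimensional lifting or by the lazy rescaling of [7], with branches whose size grows with $N$.

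Mean-field analyses [10, 20] show that the limit of training is optimal under convergence assumptions. Chizat [6] and Chaintron et al. [5] show that depth can play the role of branch width in the large-scale limit of the dynamics, over finite training horizons. The existence of narrow residual networks that fit arbitrary data is known from approximation and control theory [9, 17].

The closest argument is due to Gassiat and Suciu [12]. They study gradient flow on the control of a differential equation with fixed smooth vector fields, in the elliptic and step-two nilpotent cases. They deduce convergence from a Łojasiewicz inequality whose constant decays like $1/R$ at distance $R$, using $\int^\infty dR/R=\infty$. Our halving argument, including its use of a short final segment of the depth, adapts this idea. We measure the movement of each block separately and use no bound on the earlier layers. This allows us to handle ReLU, trained inner weights, and blocks with far fewer parameters than there are samples.

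Conjugation by an unperturbed flow, used in Lem. 3, is a standard device for stochastic flows [15]. Penalties that repel nearby features are used in practice, for example in [22].

## 5 Conclusions

A residual network does not need a deterministic or constant tangent kernel in order to be trainable. Its last layers keep the kernel positive definite for as long as the state stays separated and bounded. With a barrier that enforces this, width two suffices for every data set. Two questions remain open: whether the squared loss alone can drive a ResNet to degeneration with probability bounded away from zero, and whether polynomial depth suffices in Thm. 2.

# Appendix

## A Useful Lemmas

We use two standard facts about a differential inclusion whose right-hand side is locally bounded, has a closed graph and takes nonempty convex values [2]. Local solutions exist. Moreover, a uniform limit of Euler polygons that stay in a compact subset of the domain, with step sizes tending to zero, is a solution. The right-hand side of Eq. 3 has these properties on the open set where $\Phi(p(w))<\infty$.

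**Lemma 1.** *If $F(0)<\infty$, gradient flows exist and extend to $[0,\infty)$. They satisfy $\dot F=-|\dot w|^2$ almost everywhere, and $|w(t)-w_0|^2\le tF(0)$.*

*Proof.* Let $g$ be absolutely continuous. At almost every time at which $g=0$, both $g$ and $\max(g,0)$ have derivative zero. Hence the chain rule for ReLU holds almost everywhere, with any value of $\phi'(0)$. By induction over the layers, at almost every time $\dot p=J\dot w$ for every backpropagation Jacobian $J$, and therefore for every $J\in\mathcal J(w)$.

It follows that $\dot F=\nabla\Phi\cdot J\dot w=-|\dot w|^2$. The Cauchy–Schwarz inequality gives the distance bound. On bounded time intervals the solution thus stays in a compact subset of the domain, so it can be continued. ∎

Put $\omega_l=1+|w_0^l|$. These variables are i.i.d. with Gaussian tails. By a union bound and the strong law of large numbers, with probability tending to one,

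$$\max_l\omega_l\le\log L,\qquad\frac1K\sum_{l>L-K}\omega_l^3\le C\quad\text{for all }\sqrt L\le K\le L.\tag{6}$$

We include Eq. 6 in all good events below.

**Lemma 2.** *Let $P$ be a compact set of separated states. There is $\lambda>0$ such that, with probability tending to one,*

$$\frac1K\sum_{l>L-K}\Big|\sum_i\xi_i\,\phi(U_0^l\bar y_i)^\top\Big|^2\ge4\lambda\sum_i|\xi_i|^2$$

*for all $\sqrt L\le K\le L$, all states in $P$ and all $\xi_1,\dots,\xi_N\in\mathbb R^n$.*

*Proof.* Let $\Gamma_{ij}(p)=\mathbb E[\phi(U\bar y_i)\cdot\phi(U\bar y_j)]$, where $U$ is standard Gaussian. If $v^\top\Gamma(p)v=0$, then by continuity $\sum_iv_i\phi(u\cdot\bar y_i)=0$ for every $u$.

For a continuous nonpolynomial $\phi$, the functions $z\mapsto\phi(u\cdot(z,1))$ span a dense subspace of the continuous functions on any compact set [16]. Since the $\bar y_i$ are distinct, $v=0$. Thus $\Gamma(p)$ is positive definite, and by compactness $\Gamma\succeq5\lambda I$ on $P$ for some $\lambda>0$.

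The products defining $\Gamma$ are continuous in $p$ and dominated by $C(1+|U|)^2$. By the uniform strong law of large numbers [23], their empirical means converge almost surely, uniformly on $P$. Apply this to the blocks numbered from the output backwards. ∎

**Definition 2.** The weights $w$ are *$(K,b)$-close* if

$$|w^l-w_0^l|\le r\,\omega_l\quad\text{for all }l>L-K,\qquad\text{where }r=\frac b{\varepsilon K}.$$

The remaining weights are unrestricted.

The next lemma is uniform over $w$, so it applies to weights produced by training. It is essential that $b$ does not depend on $\sigma$.

**Lemma 3.** *Fix $B>0$ and $\delta,\gamma\in(0,1/2)$. There are $b,\tau\in(0,1)$ such that, for every $\sigma\in(0,1)$ and all sufficiently large $L$, the following holds with probability at least $1-\gamma$. Suppose that*

$$\sigma\tau\kappa_LL\le K\le\tau\kappa_LL,\tag{7}$$

*that $w$ is $(K,b)$-close, and that $|y_i|\le B$. Then, for $L-K\le l\le L$ and all choices of $\phi'(0)$,*

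$$|y_i^l-y_i|\le\delta,\qquad\Big\|\frac{\partial y_i}{\partial y_i^l}-I\Big\|\le\delta.$$

*Proof.* By a union bound it suffices to treat one input, so we drop the index $i$. For large $L$, Eq. 7 gives $K\ge\sqrt L$ and $r=o(1)$. In particular, $|w^l|\le2\omega_l$ in the last $K$ blocks. The constants $C$ below do not depend on $b$, $\tau$ or $\sigma$.

**ReLU, estimates at initialization.** Take $\tau=1/2$, and set

$$k=\lceil L^{1/3}\rceil,\qquad\nu=L^{-1/6}\log^4L.$$

For a unit vector $v$, let $D_l(v)$ be the diagonal matrix of indicators of the positive coordinates of $U_0^lv$. Let $N_l(v,s)$ be the number of rows $u$ of $U_0^l$ with $|u\cdot v|\le s\omega_l$. We claim that, with probability tending to one, for all intervals $\Lambda$ of $k$ consecutive layers, all unit $v$ and all $s\ge0$,

$$\Big\|\sum_{l\in\Lambda}V_0^lD_l(v)U_0^l\Big\|\le k\nu,\qquad\sum_{l\in\Lambda}\omega_l^2N_l(v,s)\le Cks+k\nu.\tag{8}$$

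By Eq. 6, we may multiply each summand by $\mathbf 1[\omega_l\le\log L]$. The first sum then has mean zero, by the symmetry $V_0^l\mapsto-V_0^l$.

For the second sum, fix a row $u$. The variable $g=u\cdot v$ is standard normal, and $\omega_l\le|g|+\omega'$, where $\omega'$ is one plus the norm of the remaining Gaussian coordinates and is independent of $g$. If $s\le1/2$, then $|g|\le s\omega_l$ implies $|g|\le2s\omega'$ and $\omega_l\le2\omega'$. Each summand therefore has mean at most $Cs\,\mathbb E\omega'^3\le Cs$. For $s>1/2$ this bound is immediate.

Split both sums by rows and matrix entries. Each resulting summand is a fixed function of $w_0^l$, bounded by $\log^2L$, times the indicator of a half-space, or of an intersection of two half-spaces, in the variables $(u,\omega_l)$. These sets have bounded VC dimension. Symmetrization, Sauer's lemma and Hoeffding's inequality [23] bound the deviation from the mean by $C\log^2L\sqrt{k\log L}$, uniformly in $v$ and $s$, with probability at least $1-L^{-2}$. This deviation is $o(k\nu)$. A union bound over $\Lambda$ proves Eq. 8. Taking $s=1$ also gives $\sum_{l\in\Lambda}\omega_l^2\le Ck$.

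**ReLU, perturbed weights.** Let $\tilde D_l$ be the diagonal matrix of the values of $\phi'$ used in block $l$. Then

$$\bar y^l=(I+\varepsilon A_l)\bar y^{l-1},\qquad A_l=\frac1{\sqrt n}\begin{pmatrix}V^l\tilde D_lU^l\\0\end{pmatrix},\qquad\|A_l\|\le4\log^2L.$$

For large $L$, a product of at most $k$ such factors is within $\nu$ of $I$.

Fix an interval $\Lambda$ of $k$ layers among the last $K$. Let $\bar y^*$ be the vector entering it, and let $v=\bar y^*/|\bar y^*|$. For $l\in\Lambda$, a row $u$ of $U^l$ and its initial value $u_0$ satisfy

$$|u\cdot\bar y^{l-1}-u_0\cdot\bar y^*|\le(2r+\nu)\,\omega_l|\bar y^*|.$$

Hence $\tilde D_l$ and $D_l(v)$ differ in at most $N_l(v,2r+\nu)$ entries, and

$$\big\|V^l\tilde D_lU^l-V_0^lD_l(v)U_0^l\big\|\le3r\omega_l^2+\omega_l^2N_l(v,2r+\nu).$$

Eq. 8 now gives $\|\sum_{l\in\Lambda}A_l\|\le Ck(r+\nu)$. In the product $\prod_{l\in\Lambda}(I+\varepsilon A_l)$, the terms of order at least two have total norm at most $C(\varepsilon k\log^2L)^2\le C\varepsilon k\nu$. The product is therefore within $C\varepsilon k(r+\nu)$ of $I$.

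The layers $l+1,\dots,L$ split into at most $K/k$ such intervals and one shorter interval. Their product $\Pi$ satisfies

$$\|\Pi-I\|\le\exp\big(C\varepsilon K(r+\nu)+\nu\big)-1=e^{Cb+o(1)}-1,$$

because $\varepsilon Kr=b$ and $\varepsilon K\nu\le CL^{-1/15}\log^4L$. The Jacobian $\partial y^L/\partial y^l$ is the upper left $n\times n$ block of $\Pi$. For small $b$, we also have $\bar y^l=\Pi^{-1}\bar y^L$, with $|\bar y^L|\le C$. Both conclusions follow by choosing $b$ small.

**Smooth activations, estimates at initialization.** Let $\mathbb B_R$ be the closed ball of radius $R$ in $\mathbb R^n$, and let $l_0=L-\lfloor\tau L\rfloor$. For $l_0\le l\le L$, let $\Psi_l$ be the composition of the initial blocks $l_0+1,\dots,l$. Put $R_l=\Psi_l-\mathrm{id}$. We claim that, for all $m\ge0$, $q\ge2$ and $y\in\mathbb B_{B+7}$,

$$\big(\mathbb E|\partial^mR_l(y)|^q\big)^{2/q}\le C_{m,q}\,\tau.\tag{9}$$

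The sequence $\partial^mR_l(y)$ is a martingale in $l$, since $V_0^l$ is centered and independent of $U_0^l$ and of the earlier blocks. By the chain rule, its increment has norm at most

$$C\varepsilon\,\omega_l^{m+2}\big(|\partial^mR_{l-1}(y)|+Q_{l-1}\big).$$

Here $Q_{l-1}$ is a fixed polynomial in the norms of the derivatives of $R_{l-1}$ of order less than $m$, and is a constant when $m=0$. By induction on $m$, it has bounded moments of every order.

Let $u_l$ denote the left side of Eq. 9. Burkholder's inequality, together with the independence of $\omega_l$ from the earlier blocks, gives

$$u_l\le C\varepsilon^2\sum_{l_0\le j<l}(1+u_j).$$

Since $\varepsilon^2(L-l_0)\le2\alpha\tau$, Gronwall's inequality proves Eq. 9.

Apply Doob's inequality for each $y$, integrate over $y$, and use the Sobolev embedding $H^m\subset C^2$ with $m>n/2+2$. We obtain

$$\mathbb E\max_l\|R_l\|^2_{C^2(\mathbb B_{B+7})}\le C\tau.$$

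Given $\delta_1\le1/4$, we can thus choose $\tau$ so that all these norms are at most $\delta_1$ with probability at least $1-\gamma/2$. On this event, each $\Psi_l$ has an inverse on $\mathbb B_{B+6}$, by the contraction principle. The inverse is within $C\delta_1$ of the identity in $C^1$ and has second derivatives bounded by $C$.

**Smooth activations, perturbed weights.** Let $T_l$ be the map computed by block $l$ at $w$, and let $E_l$ be its difference from the initial block. For $l>L-K$,

$$\|E_l\|_{C^1(\mathbb B_{B+7})}\le b_l:=C\varepsilon r\omega_l^3,\qquad\sum_{l>L-K}b_l\le Cb,$$

by Eq. 6. For small $b$, the map

$$\tilde T_l=\Psi_l^{-1}\circ T_l\circ\Psi_{l-1}=\Psi_l^{-1}\circ(\Psi_l+E_l\circ\Psi_{l-1})$$

is defined on $\mathbb B_{B+5}$, where it is within $Cb_l$ of the identity in $C^1$. Consequently, for $l\ge L-K$, the map

$$T_L\circ\dots\circ T_{l+1}=\Psi_L\circ\tilde T_L\circ\dots\circ\tilde T_{l+1}\circ\Psi_l^{-1}$$

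is within $C(\delta_1+b)$ of the identity in $C^1(\mathbb B_{B+2})$. Choose $\delta_1$ and $b$ so that this is at most $\delta$.

It remains to check that the trajectory lies in $\mathbb B_{B+2}$. One block moves its input $y$ by at most $C\varepsilon\log^2L\,(1+|y|)$. Thus, for large $L$, $|y^l|\le B+1$ implies $|y^{l-1}|\le B+2$. The preceding estimate then gives $|y^{l-1}-y^L|\le\delta$, so $|y^{l-1}|\le B+1$. Backward induction from $|y^L|\le B$ completes this case.

**ReLU with $V_0^l=0$.** In the setting of Remark 2, we have $\|A_l\|\le2r\omega_l^2$. Hence $\varepsilon\sum_{l>L-K}\|A_l\|\le Cb$ by Eq. 6, and the lemma holds with $\kappa_L=1$. The other proofs apply unchanged. ∎

**Lemma 4.** *Let $n\ge2$ and $\Phi=\mathcal L+\Omega_\rho$. For every $M>0$, the set $P=\{\Phi\le M\}$ is a compact set of separated states, and $|\nabla\Phi|^2\ge\mu\Phi$ on $P$ for some $\mu>0$.*

*Proof.* On $P$, every argument of $\beta$ in Eq. 5 is at most $1+\sqrt M$. This bounds $|a|$ from above and below, bounds $|y_i^\perp|$ from above, and bounds $|y_i^\perp-y_j^\perp|$ from below. The inequality $\mathcal L\le M$ then bounds the components of the $y_i$ along $a$. Since $P$ is closed, the first claim follows.

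We construct a direction $X$ in the space of states that decreases the barrier and preserves the loss. Let $e_{ij}$ be the unit vector along $y_i^\perp-y_j^\perp$, and let $\pi$ be the nearest-point projection onto the unit ball. Define $X$ by

$$\dot y_i^\perp=\sum_{j\ne i}e_{ij}-2N\pi(\rho y_i^\perp),\qquad\dot a=\pm\frac a{|a|},$$

with the plus sign when $|a|\le1$. The component of each $y_i$ along $a$ moves so that $a\cdot y_i$ stays constant. Then $X\cdot\nabla\mathcal L=0$, and $|X|\le C$ on $P$.

For $k\ne i,j$, convexity of $z\mapsto|z-y_k^\perp|$ gives $(e_{ik}-e_{jk})\cdot e_{ij}\ge0$. Also, $\pi$ is 1-Lipschitz. A distance $|y_i^\perp-y_j^\perp|\le\rho$ therefore increases along $X$ at rate at least $2-2N\rho^2\ge1$. A norm $|y_i^\perp|\ge1/\rho$ decreases at rate at least $2N-(N-1)\ge1$.

It follows that every argument $s>1$ of $\beta$ in Eq. 5, including the two that involve $a$, decreases at rate at least $\rho$. Hence

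$$-X\cdot\nabla\Phi\ge2\rho\sum_s\max(s-1,0)\ge2\rho\sqrt{\Omega_\rho},$$

which gives $\sqrt{\Omega_\rho}\le C|\nabla\Phi|$. On $P$ we also have $|\nabla\Omega_\rho|\le C\sqrt{\Omega_\rho}$ and $|\nabla\mathcal L|\ge2|a|\sqrt{\mathcal L/n}$. Therefore

$$\sqrt{\mathcal L}\le C\big(|\nabla\Phi|+|\nabla\Omega_\rho|\big)\le C|\nabla\Phi|.$$

Adding the squares of the two bounds proves the lemma. ∎

**Lemma 5.** *At initialization, $\mathbb E|y_i|^2\le C$ for both architectures and every $n\ge1$. For a ResNet with $n\ge2$, the initial value of $\mathcal L+\Omega_\rho$ is bounded in probability, uniformly in $L$.*

*Proof.* Conditionally on $U_0^l$ and the earlier layers, the increment $y_i^l-y_i^{l-1}$ is a centered isotropic Gaussian vector. Thus

$$\mathbb E|y_i^l|^2\le\mathbb E|y_i^{l-1}|^2+C\varepsilon^2\big(1+\mathbb E|y_i^{l-1}|^2\big),$$

which proves the first claim.

For $i\ne j$, the increments of $\Delta^l=y_i^l-y_j^l$ are also conditionally centered and isotropic Gaussian. The function $\log|\cdot|$ is subharmonic on $\mathbb R^n$ for $n\ge2$. Therefore

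$$\mathbb E\log|\Delta^L|\ge\mathbb E\log|\Delta^0|>-\infty,$$

where the last inequality holds because $\Delta^0$ is a nondegenerate Gaussian vector. Together with the second moment bound, this bounds the expected negative part of $\log|\Delta^L|$. So $1/|\Delta^L|$ is bounded in probability.

Finally, $a$ is a standard Gaussian vector independent of $\Delta^L$. The ratio $|y_i^\perp-y_j^\perp|/|\Delta^L|$ therefore has a law on $(0,1]$ that depends only on $n$. Every term of $\mathcal L+\Omega_\rho$ is thus bounded in probability. ∎

## B Proofs of the Main Results

The following proposition bounds the kernel from below and the gradient of each of the last blocks from above. We write $(J^\top\xi)^l$ for the component of $J^\top\xi$ in block $l$.

**Proposition 1.** *Let $P$ be a compact set of separated states and let $\gamma\in(0,1)$. There are $b,\tau,c_1,C_1>0$ such that, for every $\sigma\in(0,1)$ and all sufficiently large $L$, the following holds with probability at least $1-\gamma$. If $K$ satisfies Eq. 7, $w$ is $(K,b)$-close and $p(w)\in P$, then for all $J\in\mathcal J(w)$, all $\xi$ and all $l>L-K$,*

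$$|J^\top\xi|^2\ge c_1\varepsilon^2K|\xi|^2,\qquad|(J^\top\xi)^l|\le C_1\varepsilon\,\omega_l|\xi|.\tag{10}$$

*Proof.* Let $B$ bound the features in $P$. We work on the events of Eq. 6, Lem. 2 and Lem. 3. In Lem. 3 we use failure probability $\gamma/2$ and a value $\delta<1/2$ chosen below. The constants $C$ do not depend on $\delta$ or $\sigma$.

Write $\xi=(\xi_a,\xi_y)$, where $\xi_y=(\xi_1,\dots,\xi_N)$. Let $q_i^l=\phi(U^l\bar y_i^{l-1})$. By Lem. 3, for $l>L-K$,

$$|q_i^l|\le C\omega_l,\qquad|q_i^l-\phi(U_0^l\bar y_i)|\le C\omega_l(r+\delta).$$

For a backpropagation Jacobian $J$, the component of $J^\top\xi$ corresponding to $V^l$ is

$$\varepsilon\sum_i\Big(\frac{\partial y_i}{\partial y_i^l}\Big)^{\!\top}\xi_i\,(q_i^l)^\top=\varepsilon\sum_i\xi_i\,\phi(U_0^l\bar y_i)^\top+\varepsilon H_l,\qquad|H_l|\le C\omega_l(r+\delta)|\xi_y|.$$

The main term on the right does not depend on $J$, so this representation holds throughout the convex hull $\mathcal J(w)$. By Lem. 2, Eq. 6 and the triangle inequality, these components have total norm at least

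$$\varepsilon\sqrt K\,\big(2\sqrt\lambda-C(r+\delta)\big)|\xi_y|.$$

Choose $\delta$ with $C\delta\le\sqrt\lambda/2$. For large $L$ we also have $Cr\le\sqrt\lambda/2$. The component corresponding to $a$ equals $\xi_a$, and $\varepsilon^2K\le2\alpha$. The first inequality follows with $c_1=\min(\lambda,1/(2\alpha))$.

For the second inequality, the derivative of the output of block $l$ with respect to $w^l$ has norm at most $C\varepsilon\omega_l$, since its input is bounded and $|w^l|\le2\omega_l$. Moreover, $\|\partial y_i/\partial y_i^l\|\le2$. The resulting bound passes to convex combinations. ∎

**Proof of Theorem 1.** Take $b,\tau,c_1,C_1$ from Prop. 1, and let $M=\max_P\Phi$. Choose an integer

$$j_*>\frac{8C_1\sqrt M}{c_1b\sqrt\mu},\tag{11}$$

and only then set $\sigma=2^{-j_*-1}$. Let $K_0$ be the largest power of two that is at most $\tau\kappa_LL$. For large $L$, the numbers $K_j=2^{-j}K_0$, $0\le j\le j_*$, are integers satisfying Eq. 7. We work on the event of Prop. 1. Define

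$$S(t)=\int_0^t|\nabla\Phi(p(w(s)))|\,ds,\qquad S_j=\frac b{2C_1\varepsilon^2K_j},$$

so that $S_j=2S_{j-1}$.

*Step 1: if $S(t)\le S_j$, then $w(t)$ is $(K_j,b)$-close.* Suppose that the weights are $(K_j,b)$-close on $[0,t']$, where $t'\le t$. The second inequality of Eq. 10 gives, for $l>L-K_j$,

$$|w^l(t')-w_0^l|\le C_1\varepsilon\,\omega_lS(t')\le\frac12\cdot\frac{b\,\omega_l}{\varepsilon K_j}.$$

This is half of the permitted distance. By continuity, closeness cannot fail up to time $t$.

*Step 2: $S$ never reaches $S_{j_*}$.* If $F$ reaches zero, then it stays zero, $\nabla\Phi$ vanishes, and $S$ stops increasing. So consider a time at which $F>0$ and $S_{j-1}<S\le S_j$. By Lem. 1, Step 1 and the first inequality of Eq. 10, at almost every such time,

$$-\frac d{dt}\sqrt F=\frac{|\dot w|^2}{2\sqrt F}\ge\frac{c_1\varepsilon^2K_j|\nabla\Phi|^2}{2\sqrt F}\ge\frac{c_1\sqrt\mu}2\,\varepsilon^2K_j\,\dot S.$$

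While $S$ rises from $S_{j-1}$ to $S_j$, the quantity $\sqrt F$ therefore falls by at least

$$\frac{c_1\sqrt\mu}2\,\varepsilon^2K_j\cdot\frac{S_j}2=\frac{c_1b\sqrt\mu}{8C_1}.$$

This amount does not depend on $j$. If $S$ reached $S_{j_*}$, the total decrease would exceed $\sqrt M$, by Eq. 11. That is impossible.

*Step 3: conclusion.* By Steps 1 and 2, $w(t)$ is $(K_{j_*},b)$-close for every $t\le T$. Eq. 10 gives

$$JJ^\top\succeq c_1\varepsilon^2K_{j_*}I\succeq c\,\kappa_LI,\qquad c=2\alpha c_1\sigma\tau/h.$$

Thus $-\dot F=|\dot w|^2\ge c\mu\kappa_LF$, which proves the first bound in Eq. 4. While $F>0$, the same inequality gives $-\frac d{dt}\sqrt F\ge\frac12\sqrt{c\mu\kappa_L}\,|\dot w|$. Integration proves the second bound. ∎

**Proof of Theorem 2.** By Lem. 5, there is $M$, independent of $L$, such that $F(0)\le M$ with probability at least $1-\gamma/2$. On this event, Lem. 1 shows that every gradient flow stays in $P=\{\Phi\le M\}$ for all time. By Lem. 4, Thm. 1 applies to $P$, and we use it with failure probability $\gamma/2$.

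Eq. 4 gives the bound on the loss, after renaming $c\mu$ as $c$. It also shows that the trajectory has finite length. The weights therefore converge, and $\Phi=0$ at the limit by continuity. This proves the first claim.

For the second claim, fix $L$ and an initialization in the good event. Every gradient flow on $[0,T+1]$ stays in the interior of the compact set

$$Q=\big\{w:\ |w-w_0|\le\sqrt{(T+1)M}+1,\quad\Phi(p(w))\le M+1\big\}.$$

Take any sequence of Euler polygons on $[0,T+1]$ with $\eta\to0$, and stop each one when it reaches the boundary of $Q$. They are uniformly Lipschitz. Along a subsequence, the polygons converge uniformly and their stopping times converge. The limit is a gradient flow up to the limiting stopping time, so it does not reach the boundary. Hence, far enough along the subsequence, no polygon is stopped.

The limit has $F(T)\le\zeta/2$. The corresponding iterates after $\lceil T/\eta\rceil$ steps therefore eventually have loss at most $\zeta$. Since the sequence was arbitrary, this holds for all sufficiently small $\eta$. ∎

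**Proof of Theorem 3.** The set $P_\rho$ is a compact set of separated states, on which $|\nabla\mathcal L|^2\ge(4\rho^2/n)\mathcal L$. If the state never leaves $P_\rho$, then Eq. 4 holds for all times. This proves the first claim.

For the second claim, let $\Phi=\sum_i|y_i-Y_i|^2$, so that $|\nabla\Phi|^2=4\Phi$. The vector $a$ does not enter $\Phi$ and does not move. By Lem. 5, there is $M$ such that, with probability at least $1-\gamma/2$, the initial state lies in the compact set

$$P=\{|a|\le M,\ \Phi\le M\}.$$

By Lem. 1 it stays there. All states of an input-fed network are separated, so Thm. 1 applies for all times. ∎

**Proof of Theorem 4.** By Lem. 1 and Eq. 6, for all $l$ and all $t\le\sqrt L/\log L$,

$$\varepsilon|w^l(t)|^2\le2\varepsilon\log^2L+2\varepsilon F(0)\frac{\sqrt L}{\log L}.$$

The right side tends to zero in probability. With probability tending to one, every residual branch therefore has Lipschitz constant less than one during this period. Each block is then an increasing map of $\mathbb R$, so $f$ is monotone in $x$. Hence $f(2)\le f(x)$ for $x=1$ or $x=3$. For that input,

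$$\mathcal L\ge(f(2)-1)^2+f(x)^2\ge\tfrac12.\qquad∎$$
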